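# LEDGER GREEDY: NEAR-OPTIMAL EXPLORATION WITH CERTAINTY IN STOCHASTIC MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exploration with certainty asks for a policy that covers the state space while keeping independent runs together in time. Its constraint is nonconvex. To our knowledge, no subexponential method has had a nontrivial global guarantee under stochastic transitions, even for the constraint alone.

We give a quasi-polynomial-time algorithm for every finite Markov decision process. Let $K$ be the horizon and $N$ the input size. Against any policy, the algorithm loses at most $\log\log K+O(1)$ bits of pooled entropy. Up to inverse-polynomial additive terms, it also preserves the probability that two runs disagree within a factor $1+o(1)$, and snapshot entropy within a factor $O(\log N/\log\log N)$. The key fact is that any policy can be decomposed so that few future meeting points are pending at any time.

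Under standard complexity assumptions, each concession is necessary. With disagreement preserved, the coverage loss is optimal, including its leading constant. The snapshot-entropy factor is optimal up to a power of $\log\log N$. Polynomial time cannot achieve even a factor $N^{o(1)}$. Thus agreement between runs admits an approximation scheme, while the Shannon budget introduced to certify it is almost completely inapproximable.

## 1 INTRODUCTION

Maximum state-entropy exploration can be solved globally because its objective is concave in the occupancy measure (Hazan et al., 2019). Anonymous (2026) observed that this objective cannot tell a repeatable tour from runs that scatter. They proposed to cap the *snapshot entropy*, the entropy of the state given the time. Since this caps a concave function, convexity is lost.

Their policy-gradient method has only an idealized stationarity guarantee, and in their experiments it can settle on incomplete routes. Their reference solver takes exponential time and ignores coverage. Their hardness results exclude only small errors: $1/(3n)$ bits of coverage on $n$ states, and fewer than $\log_2 e$ bits of snapshot entropy. This leaves the basic question open: *when broad and repeatable behavior exists, can we find behavior that is nearly as good?*

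Consider a long tour on which each step occasionally slips. If stray runs recover quickly, snapshot entropy is small, although almost every run strays at some point. The quality of the tour then depends on where each stray run can rejoin it. A choice made now is thereby coupled to choices at all later times. We show that a few of these meeting points per time scale suffice.

**Contributions.**

**C1. A decomposition of arbitrary policies.** Runs can be cut at likely states so that few cut points are pending at once and almost no visit to a likely state is missed (Lemma 3).

**C2. A global guarantee.** *Ledger Greedy* approximates the whole trade-off between coverage and certainty (Theorem 1). It needs no assumption on noise, mixing, or discount.

**C3. Lower bounds for each loss.** The coverage loss, the quasi-polynomial time, and the growth of the Shannon budget are all unavoidable (Theorems 6 to 8).

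## 2 RELATED WORK

**Concentrating state distributions.** Doyen et al. (2019) study synchronization with probability equal or tending to one. Akshay et al. (2026) minimize worst-time entropy by invariant synthesis. Krishna et al. (2026) study discounted entropy games and give NP and PSPACE upper bounds for fixed discounts. Both prove hardness within a constant number of bits. For long horizons, Theorem 8 gives a gap of nearly $\log n$ bits, the full range of the objective.

**Trajectory-level coverage.** Mutti et al. (2022) maximize the entropy of a single run. Rohwedder and Zenklusen (2026) approximate submodular trajectory rewards within a logarithmic factor in quasi-polynomial time. Such objectives are linear in the law of a run, so they cannot express agreement between independent runs.

**Techniques.** Our search is the recursive greedy method of Chekuri and Pál (2005), with an additive analysis for entropy. Theorem 6 adapts their reduction from Group Steiner Tree and the majority rounding of Anonymous (2026). The random radii in Lemma 3 are inspired by skip lists (Pugh, 1990). Theorem 8 uses inner-product folding (Bootle et al., 2016), a relative of sum-check (Lund et al., 1992). Its analysis needs a condensing property in the spirit of Guruswami et al. (2009), which we prove by a halving argument (Littlestone, 1988).

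## 3 PROBLEM DEFINITION

We write $\log$ for $\log_2$, and $|x|$ for the total mass of a nonnegative vector. An MDP has $n$ states, actions $\mathcal A(s)$, transitions $P$, and initial law $\rho$. Fix a horizon $K\ge2$ and a discount $\gamma\in(0,1)$, and let $w_t\propto\gamma^t$ be a distribution on $\{0,\dots,K-1\}$. All data are rational. The input size $N$ counts $K$ in unary, and *quasi-polynomial* means $2^{(\log N)^{O(1)}}$.

Policies are randomized, time-dependent, and Markov. They realize the same state laws as history-dependent strategies. If $d_t^\pi$ is the law of $S_t$, then coverage and snapshot entropy are

$$C(\pi)=H\Big(\sum_t w_td_t^\pi\Big),\qquad U(\pi)=\sum_t w_tH(d_t^\pi).$$

Exploration with certainty is the problem

$$\mathrm{OPT}(\varepsilon)=\max\{C(\pi):U(\pi)\le\varepsilon\}.$$

Let $\widehat d_t$ be the empirical state law of $B$ independent runs. Define the *batch entropy*

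$$U_B(\pi)=\sum_t w_t\,\mathbb E H(\widehat d_t)\le U(\pi).$$

This is the mean of the statistic that the learner of Anonymous (2026) constrains. The case $B=2$ is the probability that two runs disagree at a time drawn from $w$:

$$U_2(\pi)=\sum_t w_t\big(1-\|d_t^\pi\|_2^2\big).$$

Their Proposition 2 motivates the Shannon budget through the bound $U_2\le1-2^{-U}$.

### 3.1 APPROXIMATING THE TRADE-OFF

**Theorem 1 (Global guarantee).** *Let $k\ge4$ and $1/\delta\ge2$ be integers. A deterministic algorithm runs in time $(kN/\delta)^{O(k^2\log^2K)}$ and outputs a list of policies. For every policy $\pi$, some listed $\hat\pi$ satisfies all of the following:*

*(a) $C(\hat\pi)\ge C(\pi)-\log\lceil\log K\rceil-3$;*

*(b) $U_B(\hat\pi)\le(1+4B/k)\,U_B(\pi)+\delta$ for every $2\le B\le k/2$;*

*(c) $U(\hat\pi)\le\big(1+\frac{2\log(n/\delta)}{\log k}\big)U(\pi)+\delta$.*

**Corollary 2.** *Fix an integer $c\ge1$. Given a feasible budget $\varepsilon\ge N^{-c}$, one can find in quasi-polynomial time a policy with*

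$$C\ge\mathrm{OPT}(\varepsilon)-\log\log K-O(1),\qquad U_2\le(1+o(1))(1-2^{-\varepsilon}),\qquad U\le O\Big(\frac{\log N}{\log\log N}\Big)\varepsilon.$$

To obtain it, take $k=\lceil\log N\rceil+4$ and $\delta=N^{-c-1}$, and evaluate the list to accuracy $\delta$. Keep the policies that meet, within that tolerance, the bounds that (b) and (c) imply for a feasible $\pi$. Return the one with the largest estimated coverage.

## 4 LEDGER GREEDY: PLANNING THROUGH CHECKPOINTS

Throughout, $D=\lceil\log K\rceil$.

**Cutting runs.** Let $\mathcal H_u$ be a set of states and $R_u$ a positive integer *radius*, for $1\le u<K$. Cut every run at time 0. Cut it again at time $u$ if $S_u\in\mathcal H_u$ and its latest cut was at most $R_u$ steps earlier. Call $u$ *pending at $i$* if $u-R_u<i\le u$.

**Lemma 3 (Few pending checkpoints).** *Let $(S_t)$ be any random process, $k\ge4$, and $\bar\ell=\sum_{u\ge1}w_u\mathbb P(S_u\notin\mathcal H_u)$. There are radii for which at most $44kD$ times are pending at each $i$, and*

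$$\sum_{u\ge1}w_u\,\mathbb P(S_u\in\mathcal H_u,\ \text{no cut at }u)\le\frac{\bar\ell}{2k}.\tag{1}$$

The proof draws heavy-tailed radii and charges missed visits to earlier time spent outside the sets (Section B.1). We apply it to the states of probability above $1/k$.

**Ledgers.** A ledger records how much probability the pieces already started will deliver to each future checkpoint. Put $\xi=\delta^2/(32nk^2K^2)$. For $1\le t\le K$, a *ledger at time $t$* is a nonnegative array $L(u,s)$, indexed by $t\le u<K$ and states $s$. Its entries are multiples of $\xi$ and sum to at most 1, and at most $44k^2D$ of them are nonzero. The only ledger at time 0 has $L(0,\cdot)=\rho$ and is zero elsewhere.

Given ledgers $L,L'$ at times $t,t+1$, set $y=L(t,\cdot)$ and $z(u,s)=L'(u,s)-L(u,s)$ for $u>t$. If $z\ge0$, a *flow from $L$ to $L'$* is a nonnegative solution of

$$\sum_a x_t(s,a)=y(s),\qquad \sum_a x_u(s,a)+z(u,s)=\sum_{s',a}x_{u-1}(s',a)P(s\mid s',a)\quad(t<u<K).\tag{2}$$

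Actions at time $K-1$ are placeholders. The *load* of the flow is the vector $s\mapsto\sum_{u\ge t}w_u\sum_ax_u(s,a)$.

**Certificates.** The vector $y$ will be a lower bound on the state law, so it certifies concentration. Write

$$\varphi(p)=p\log\frac1p,\qquad \psi_B(p)=\mathbb E\log\frac{B}{1+\mathrm{Bin}(B-1,p)},\qquad \lambda=1-|y|,$$

and define

$$\kappa_B(y)=\sum_sy(s)\psi_B(y(s))+\lambda\log B,\qquad \kappa_\infty(y)=\sum_s\varphi(y(s))+\varphi(\lambda)+\lambda\log n.$$

Let $\mathcal B=\{2,\dots,\lfloor k/2\rfloor\}\cup\{\infty\}$ and $U_\infty=U$. By a fixed numerical procedure, round $w_t\kappa_B(y)$ upward to a multiple $\tilde\kappa_B(t,y)$ of $\delta/(4K)$, adding at most $\delta/(2K)$.

**The ledger graph.** A vertex in layer $t$ is a ledger at time $t$ with a cost vector $(c_B)_{B\in\mathcal B}$. The source has time 0 and zero cost. An edge joins $(L,c)$ to $(L',c')$ in the next layer if a flow from $L$ to $L'$ exists and $c'_B=c_B+\tilde\kappa_B(t,y)$ for all $B$. We keep the vertices reachable from the source and call those in layer $K$ *sinks*. A *loaded path* is a path with a flow on each edge, and its load is the sum of their loads.

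**Proposition 4 (Paths represent policies).**

*(a) The graph has $(kN/\delta)^{O(k^2\log K)}$ vertices. Loaded paths with the same endpoints have loads of equal mass.*

*(b) A loaded path from the source to a sink of cost $c$ yields a policy whose pooled law is the load and which has $U_B\le c_B$ for all $B\in\mathcal B$.*

*(c) For every $\pi$, some loaded source–sink path has load $\sum_tw_td_t^\pi$ and costs bounded by the right-hand sides of Theorem 1(b) and (c).*

It remains to find, for each sink, a path whose load has high entropy. Let $G(x)=\sum_s(x(s)\ln x(s)-x(s))$ and $\zeta=1/(30K)$.

> **Algorithm 1** $\mathsf{Greedy}(v,v',b)$, for a vertex $v'$ reachable from $v$ and an existing load $b$
>
> 1. If $v,v'$ lie in consecutive layers, return a flow whose load $a$ minimizes $G(b+a)$ within $\zeta$.
> 2. Otherwise, for each middle-layer vertex $v''$ on a path from $v$ to $v'$:
>    - compute $\mathsf{Greedy}(v,v'',b)$, with load $a_1$;
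>    - compute $\mathsf{Greedy}(v'',v',b+a_1)$, with load $a_2$.
> 3. Return a concatenation that minimizes $G(b+a_1+a_2)$ within $\zeta$.

**Lemma 5 (Additive loss).** *Started at the source with $b=0$, Algorithm 1 returns a path to the given sink whose load has entropy within $\log D+3$ bits of the best such path. On a ledger graph with $V$ vertices it takes time $(2V)^{D}\,\mathrm{poly}(V,kN/\delta)$.*

Theorem 1 follows. Run Algorithm 1 for every sink, and list the policies given by Proposition 4(b). For a given $\pi$, take the sink supplied by Proposition 4(c). Lemma 5 gives (a), and the costs of that sink give (b) and (c).

## 5 LIMITS OF APPROXIMATE CERTAINTY

All instances below have $\gamma=1-1/K$. ETH denotes the Exponential Time Hypothesis. Section C contains the proofs.

**The coverage loss.** Taking $k=\Theta(\log^2N)$ in Theorem 1 meets the disagreement requirement below, with loss $\log\log K+O(1)$.

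**Theorem 6.** *Fix $\beta\in(0,1)$, and assume NP has no quasi-polynomial Las Vegas algorithms. No quasi-polynomial algorithm, given a feasible disagreement budget $\varepsilon\ge1/2$, always returns $\hat\pi$ with*

$$U_2(\hat\pi)\le(1+\log^{-2}N)\,\varepsilon,\qquad C(\hat\pi)\ge\max_{U_2(\pi)\le\varepsilon}C(\pi)-(1-\beta)\log\log K.$$

**The running time.** Polynomial time is insufficient even when coverage is ignored.

**Theorem 7.** *Assume ETH. Given $\varepsilon\ge1/N$ with $\min_\pi U(\pi)\le\varepsilon$, consider finding a policy with $U_2\le\alpha\varepsilon$. This is impossible in polynomial time for $\alpha=N^{o(1)}$. It is impossible in time $N^{o(\log N/\log\log N)}$ for $\alpha=\log^aN$, for any constant $a$.*

Since $U_2\le U$, the same holds for the requirement $U\le\alpha\varepsilon$. The reduction places one decision at each time scale.

**The Shannon budget.** Every policy has $U\le\log n$. For constant budgets, this trivial bound is almost the best one can guarantee.

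**Theorem 8.** *Assume ETH and fix $\varepsilon>0$. No quasi-polynomial algorithm distinguishes*

$$\min_\pi U(\pi)\le\varepsilon\qquad\text{from}\qquad\min_\pi U(\pi)\ge\frac{\log n}{(\log\log n)^9},$$

*even when $K=n$ and $N=n^{O(1)}$.*

Anonymous (2026) left open hardness at budgets bounded away from zero. Theorem 8 establishes it when stochastic transitions are allowed.

## 6 CONCLUSION

Broad and repeatable exploration can be planned with global guarantees in every finite MDP. How well depends on the measure of repeatability. Disagreement and small-batch entropy can be preserved almost exactly, whereas Shannon entropy cannot.

The algorithm assumes a known model and is not meant as a practical solver. Theorem 6 uses disagreement budgets close to one, and Theorem 7 uses small budgets. We leave open the exact quasi-polynomial exponent, and whether polynomial time suffices to minimize disagreement within a fixed additive error.

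## GUIDE TO THE APPENDIX

Section A lists the outside facts we use. Section B proves the results of Section 4, and Section C proves those of Section 5. Symbols introduced inside a proof are local to it.

## A STANDARD FACTS

**(F1)** The function $\varphi$ is concave and subadditive, and $\varphi'\ge-\log e$ on $(0,1]$.

**(F2)** For distributions $d,d'$ and binary entropy $h_2$,
$$0\le H((1-p)d+pd')-(1-p)H(d)-pH(d')\le h_2(p)\le p\log(e/p).$$

**(F3)** If $\gamma=1-1/K$, then $1/(3K)\le w_t\le2/K$ for all $t$.

**(F4)** A nonnegative solution $\mu$ of the MDP flow equations with initial law $\rho$ is the occupancy measure of the policy $\pi_t(a\mid s)\propto\mu_t(s,a)$ (Anonymous, 2026, Lemma 11).

**(F5)** Under ETH there is $c>0$ such that neither 3SAT on $\nu$ variables nor 3-coloring on $\nu$ vertices can be solved in time $O(2^{c\nu})$ (Impagliazzo et al., 2001).

**(F6)** In the clause–variable game, one prover receives a random clause and returns a satisfying assignment to its three variables. The other receives a random variable of that clause and returns a bit. They win if they agree. There are $c_0\in(0,1]$ and a polynomial-time, satisfiability-preserving reduction from 3SAT with the following property. For unsatisfiable inputs, the $\ell$-fold parallel repetition of the game on the output formula has value at most $2^{-c_0\ell}$, for all $\ell$ (Arora et al., 1998; Raz, 1998).

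**(F7)** Group Steiner Tree asks for a cheapest tree that meets each of several given vertex groups. For fixed $\beta>0$, it has no $O(\log^{2-\beta}m)$-approximation on inputs of size $m$, unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer, 2003). The reduction takes quasi-polynomial time, so it also excludes quasi-polynomial approximation algorithms.

## B PROOFS OF THE RESULTS IN SECTION 4

### B.1 Proof of the checkpoint lemma (Lemma 3)

Draw the radii independently, with $\mathbb P(R_u\ge j)=\min\{1,(4k+1)/j\}$ for integers $j\ge1$.

*Step 1: missed visits.* Fix a run. Let $a_u$ be the time since the latest cut after step $u$, so $a_0=0$. Let $I_u$ indicate that $S_u\in\mathcal H_u$ and no cut occurs at $u$. Condition on $R_1,\dots,R_{u-1}$, which determine $a=a_{u-1}$.

- If $S_u\notin\mathcal H_u$, then $a_u=a+1$ and $I_u=0$.
- If $S_u\in\mathcal H_u$ and $a\le4k$, then $a_u=I_u=0$.
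- If $S_u\in\mathcal H_u$ and $a>4k$, then $\mathbb Ea_u=(a+1)\big(1-\frac{4k+1}{a+1}\big)=a-4k$.

In every case,

$$\mathbb E[a_u-a_{u-1}+4kI_u]\le\mathbf 1\{S_u\notin\mathcal H_u\}.$$

Summing and using $a_t\ge0$ gives, for every $t$,

$$4k\sum_{u=1}^t\mathbb EI_u\le\sum_{u=1}^t\mathbf 1\{S_u\notin\mathcal H_u\}.$$

Multiply by $w_t-w_{t+1}\ge0$, where $w_K=0$. Sum over $t$ and average over runs. This shows that the left side of (1) has mean at most $\bar\ell/(4k)$ over the radii. By Markov's inequality, (1) holds with probability at least $1/2$.

*Step 2: pending times.* The number of times pending at $i$ is a sum of independent indicators. Its mean is at most $\mu=(4k+1)(1+\ln K)$. By the Chernoff bound, it reaches $6\mu$ with probability at most $2^{-6\mu}<1/(2K)$. Since $6\mu\le44kD$, a union bound gives radii with both properties. □

### B.2 Proof of the path representation (Proposition 4)

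*Proof of (a).* Each layer has at most $(1+nK/\xi)^{44k^2D}$ ledgers. Each of the at most $k$ costs takes $\mathrm{poly}(kN/\delta)$ values. This gives the size bound.

Put $W_u=\sum_{v\ge u}w_v$ and $\Psi(L)=\sum_uW_u|L(u,\cdot)|$. Summing (2) over states gives $|x_v|=|y|-\sum_{t<u\le v}|z(u,\cdot)|$. The load of a flow therefore has mass

$$W_t|y|-\sum_{u>t}W_u|z(u,\cdot)|=\Psi(L)-\Psi(L').$$

These masses telescope along a path.

*Proof of (b).* Let $x^t,y_t,z_t$ belong to the edge leaving layer $t$. The ledgers give $y_0=\rho$ and $y_u=\sum_{t<u}z_t(u,\cdot)$ for $u\ge1$. Set $\mu_u=\sum_{t\le u}x^t_u$. When (2) is summed over $t\le u$, the terms $y_u$ and $z_t(u,\cdot)$ cancel. So $\mu$ satisfies the MDP flow equations. By (F4) it defines a policy whose pooled law is the load and whose state laws satisfy $d_u\ge y_u$.

It remains to check the certificates for a distribution $d\ge y$. By (F1),

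$$H(d)\le\sum_s\varphi(y(s))+\sum_s\varphi(d(s)-y(s))\le\kappa_\infty(y).$$

The empirical entropy of $B$ samples is the average, over the samples, of $\log(B/\text{multiplicity})$. Its expectation is thus $H_B(d):=\sum_sd(s)\psi_B(d(s))$. Since $\psi_B$ is nonincreasing with values in $[0,\log B]$, we get $H_B(d)\le\kappa_B(y)$. Summing with weights $w_u$ proves (b).

*Proof of (c).* Fix $\pi$ with state laws $d_u$. Let $\mathcal H_u=\{s:d_u(s)>1/k\}$, so $|\mathcal H_u|<k$. Take radii from Lemma 3.

*Step 1: rounding the cuts.* We thin the cuts without changing the run. Process $u=1,\dots,K-1$ in order. For $t<u$ with $u-t\le R_u$, and for $s\in\mathcal H_u$, consider the event that the run has not been *abandoned*, its latest cut is $t$, and $S_u=s$. Let $p$ be its probability.

On this event, toss an independent coin. With probability $\xi\lfloor p/\xi\rfloor/p$, cut at $u$. Otherwise abandon the run: it keeps following $\pi$ but is never cut again.

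Until abandonment, the cuts are those of Lemma 3. The total probability of abandonment is at most

$$\theta:=kK^2\xi=\frac{\delta^2}{32kn}.$$

*Step 2: the path.* Define

$$\begin{aligned}
y_t(s)&=\mathbb P(\text{cut at }t,\ S_t=s),\\
z_t(u,s)&=\mathbb P(\text{consecutive cuts at }t\text{ and }u,\ S_u=s),\\
x^t_u(s,a)&=\mathbb P(\text{the latest cut up to time }u\text{ is }t,\ S_u=s,\ A_u=a).
\end{aligned}$$

For $1\le i\le u$, put $L_i(u,s)=\sum_{t<i}z_t(u,s)$. The entries of $L_i$ are multiples of $\xi$ and are probabilities of disjoint events. They vanish unless $u$ is pending at $i$ and $s\in\mathcal H_u$. Hence $L_i$ is a ledger, and $L_i(i,\cdot)=y_i$.

Cuts up to time $u-1$ depend only on the states up to that time and on independent coins. The Markov property therefore gives (2). The loads sum to $\sum_uw_ud_u$.

*Step 3: uncertified mass.* For $u\ge1$, put

$$\ell_u=1-d_u(\mathcal H_u),\qquad f_u=d_u(\mathcal H_u)-|y_u|,$$

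so that $1-|y_u|=\ell_u+f_u$. Bars denote $w$-weighted sums over $u\ge1$. By (1) and Step 1,

$$\bar f\le\frac{\bar\ell}{2k}+\theta.\tag{3}$$

At time 0 the certificates are exact, because $y_0=\rho$.

*Step 4: batch entropy.* Coupling the binomials shows that $\psi_B$ is $B$-Lipschitz. For $s\in\mathcal H_u$, this gives

$$y_u(s)\psi_B(y_u(s))\le d_u(s)\psi_B(d_u(s))+B\,(d_u(s)-y_u(s)).$$

For $s\notin\mathcal H_u$, it gives $\psi_B(d_u(s))\ge\log B-B/k\ge1/2$. Consequently

$$\kappa_B(y_u)\le H_B(d_u)+\frac Bk\ell_u+2Bf_u,\qquad \bar\ell\le2U_B(\pi).$$

By (3),

$$\sum_uw_u\kappa_B(y_u)\le U_B(\pi)+\frac{2B}{k}\bar\ell+k\theta\le\Big(1+\frac{4B}k\Big)U_B(\pi)+\frac\delta2.$$

*Step 5: Shannon entropy.* Fact (F1) gives

$$\sum_s\varphi(y_u(s))+\varphi(\ell_u)\le H(d_u)+f_u\log e.$$

The tangent to $\varphi$ at $\delta/8$ gives

$$\varphi(f_u)\le f_u\log(8/\delta)+(\delta/8-f_u)\log e.$$

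Using $\varphi(\ell_u+f_u)\le\varphi(\ell_u)+\varphi(f_u)$, we obtain

$$\kappa_\infty(y_u)\le H(d_u)+\ell_u\log n+f_u\log(8n/\delta)+\delta/4.$$

States outside $\mathcal H_u$ have surprise at least $\log k$, so $\bar\ell\le U(\pi)/\log k$. Also $\log(8n/\delta)/(2k)\le\log(n/\delta)$ and $\theta\log(8n/\delta)\le\delta/4$. By (3),

$$\sum_uw_u\kappa_\infty(y_u)\le\Big(1+\frac{2\log(n/\delta)}{\log k}\Big)U(\pi)+\frac\delta2.$$

Rounding the $K$ edge costs adds at most $\delta/2$ to each total. □

### B.3 Proof of the additive loss (Lemma 5)

*Step 1: the invariant.* Suppose $v$ and $v'$ are $h\le2^j$ layers apart. Let $a$ be the returned load, and let $o$ be the load of any loaded path from $v$ to $v'$. We claim that

$$G(b+a)-G(b)\le\sum_so(s)\ln\big(b(s)+D\,o(s)\big)+\frac jD|o|+(2h-1)\zeta.\tag{4}$$

Terms with zero coefficient are omitted. For $h=1$, the claim follows from

$$G(b+o)-G(b)=\sum_s\int_{b(s)}^{b(s)+o(s)}\ln x\,dx\le\sum_so(s)\ln(b(s)+o(s)).$$

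For $h>1$, split $o=o_1+o_2$ at the middle vertex of its path. Let $a_1,a_2$ be the loads computed for that vertex. Apply (4) with $j-1$ to both calls and add. In each coordinate,

$$o_1\ln(b+Do_1)+o_2\ln(b+a_1+Do_2)\le o\ln(b+Do)+\frac{a_1}D,$$

because $\ln(b+a_1+Do_2)\le\ln(b+Do_2)+a_1/(Do_2)$ when $o_2>0$. Proposition 4(a) gives $|a_1|=|o_1|\le|o|$. The final selection costs one more $\zeta$, which proves (4).

*Step 2: the loss.* At the top level, $b=0$, $j=D$, and $|a|=|o|=1$. Then (4) reads

$$(H(o)-H(a))\ln2\le\ln D+2+2K\zeta.$$

Since $(2+1/15)/\ln2<3$, the loss is below $\log D+3$ bits.

*Step 3: the running time.* The recursion has depth $D$, and each call makes at most $2V$ further calls. All arguments of $G$ lie in $[0,1]^n$.

At a leaf, round $b$ down to an inverse-polynomial grid. Approximate $x\ln x-x$ uniformly by a maximum of polynomially many rational affine functions. Minimization within $\zeta$ is then a linear program over (2). It returns an exactly feasible flow of polynomial bit length. Linear programming also decides which edges exist. □

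## C PROOFS OF THE RESULTS IN SECTION 5

### C.1 Proof of the coverage lower bound (Theorem 6)

Take a Group Steiner Tree instance of large size $m$, with integer costs and optimum $Z>0$. By enumeration, assume we know a vertex $v_0$ of an optimal tree and a number $\Lambda\in[Z,2Z]$. Suppose $L$ groups are still uncovered.

We use the hypothetical algorithm to find a walk from $v_0$ of cost at most $3\Lambda$ that meets at least $L/\log^{1-\beta/2}m$ of these groups. Repeating this gives an $O(\log^{2-\beta/2}m)$-approximation, contradicting (F7).

*Step 1: a layered graph.* Layer $t\in\{1,\dots,L\}$ has nodes $(t,v,g,j)$, where $g$ is an uncovered group, $v\in g$, and $0\le j\le3L$. Call $g$ the label. Layer 0 is a source with $v=v_0$ and $j=0$. An edge leads to $(t+1,v',g',j')$ whenever

$$j'=j+\lceil L\,\mathrm{dist}(v,v')/\Lambda\rceil.$$

Every path from the source gives a walk of cost at most $3\Lambda$ that meets all its labels. Traversing the optimal tree twice gives a path with $L$ distinct labels. No path gets stuck before layer $L$, since a pair $(v,g)$ can be repeated.

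*Step 2: the MDP.* Start at the source, and let actions choose edges. Give each label $m$ absorbing states. From layer $t\ge1$, with probability $1/(L-t+1)$, the run exits to a uniformly random absorbing state of its current label. Set $K=2L\lceil\log m\rceil$.

Under any policy, the run is in layer $t$ at time $t$ with probability $p_t=(L-t+1)/L$. Let $q_t$ be its conditional law there. The $q_t$ are the marginals of one random path, obtained by suppressing exits. The exit layer is uniform, so the law $\nu$ of the final label is the average of the label laws of $q_1,\dots,q_L$.

Times up to $L$ have total weight $O(1/\log m)$, and $\log n=O(\log m)$. By (F2),

$$C=H(\nu)+\log m\pm O(1).$$

Each absorbing state has probability at most $1/m$, so

$$0\le(1-U_2)-w_0-\sum_{t=1}^Lw_tp_t^2\|q_t\|_2^2\le\frac1m.$$

Set $\varepsilon=1-w_0-\sum_{t=1}^Lw_tp_t^2$, which exceeds $1/2$ for large $m$. The path with distinct labels is feasible and has $H(\nu)=\log L$.

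*Step 3: extracting a walk.* Consider the returned policy, and put $\kappa_t=1-\max_s q_t(s)\le1-\|q_t\|_2^2$. Since $N\ge m$, its disagreement guarantee and (F3) give

$$\frac1L\sum_tp_t^2\kappa_t=O(1/\log m).$$

At most a $\log^{-1/3}m$ fraction of layers have $p_t\le\log^{-1/3}m$. It follows that $\eta:=\frac2L\sum_t\kappa_t=o(1)$.

Two events of probability above $1/2$ intersect. So consecutive nodes with $q_t(s)>1/2$ are connected, and all such nodes lie on one path from the source, which we can find. Its label set $\Gamma$ satisfies $\nu(\Gamma)\ge1-\eta$. Hence

$$H(\nu)\le1+\log|\Gamma|+\eta\log(L/|\Gamma|).$$

The coverage guarantee gives $H(\nu)\ge\log L-(1-\beta)\log\log m-O(1)$. Together these bounds imply $L/|\Gamma|\le\log^{1-\beta/2}m$ for large $m$. □

### C.2 Proof of the running-time lower bound (Theorem 7)

*Construction.* Split the $\nu$ vertices of a 3-coloring instance into $r\ge2$ nearly equal blocks. Let $V_i$ be the set of proper colorings of block $i$. Call colorings of two different blocks *compatible* if their union is proper. If some pair of blocks has no compatible colorings, reject.

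Fix an integer $\sigma\ge2$. Put $\tau_1=2$, $\tau_{i+1}=\tau_i+\sigma^i$, and $K=\tau_{r+1}$. Then $\tau_i\le2\sigma^{i-1}$. *Phase $i$* consists of the times in $[\tau_i,\tau_{i+1})$. Every state includes the time.

An ordinary run is at a hub at time 1. On entering each phase $i$, it chooses some $v\in V_i$, and it occupies the states $(t,v)$ throughout that phase.

At time 0, the state is a uniformly random pair $\{i,j\}$ of blocks. The action chooses compatible colorings of these blocks, and one of the two is selected uniformly. Say it is $v\in V_i$. With probability $1-\sigma^{1-i}$ the run goes to the hub. Otherwise it is *detained*: it waits in states that record $v$, enters $(\tau_i,v)$ at time $\tau_i$, and is ordinary from then on.

We have $n\ge K\ge\sigma^r$ and $\log N=O(\nu/r+r\log\sigma)$.

*Yes-instances.* Make every choice according to one proper coloring. All runs then follow one route, except at time 0 and while waiting. The expected number of steps off the route is at most $1+\max_i\sigma^{1-i}\tau_i\le3$. By (F3), the weighted probability of being off it is at most $6/K$. For large $K$, (F2) and concavity of $h_2$ give

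$$U\le h_2(6/K)+\frac6K\log n\le\varepsilon:=\frac{12\lceil\log n\rceil}K.$$

*No-instances.* Fix any policy. The probability of $(t,v)$ is constant during phase $i$. Let $v_i$ maximize it. At each time of that phase,

$$1-\|d_t\|_2^2\ge1-\max_sd_t(s)\ge\sigma^{1-i}\,\mathbb P(\text{the selected coloring lies in }V_i\setminus\{v_i\}).$$

Some pair $v_i,v_j$ is incompatible. So the selected coloring lies outside $\{v_1,\dots,v_r\}$ with probability at least $1/r^2$. Phase $i$ lasts $\sigma^i$ steps, and summing over phases gives $U_2\ge\sigma/(3r^2K)$.

*Parameters.* We can run the hypothetical algorithm with a clock and evaluate $U_2$ of its output exactly. This decides 3-coloring whenever

$$\alpha<\frac{\sigma}{36r^2\lceil\log n\rceil}.\tag{5}$$

For the first claim, take $r$ constant and $\sigma=2^{\lceil\nu/r^2\rceil}$. Then $N=2^{O(\nu/r)}$, and the right side of (5) is $N^{\Omega(1/r)}$. A polynomial-time algorithm contradicts (F5) once $r$ is large enough.

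For the second, take $r=\lceil\sqrt{\nu/\log\nu}\,\rceil$ and $\sigma=\nu^{\lceil a\rceil+3}$. Then $\log N=\Theta(\sqrt{\nu\log\nu})$, and (5) holds. The running time would be $2^{o(\nu)}$, again contradicting (F5). □

### C.3 A list-recovery lemma (used for Theorem 8)

Let $q$ be prime and $M\ge\ell$. A *challenge* is a polynomial $r=cz^j\in\mathbb F_q[z]$, with $c$ uniform in $\mathbb F_q\setminus\{0\}$ and $j$ independently uniform in $\{1,\dots,\ell\}$. For a triple $g=(g_0,g_1,g_2)$ of polynomials of degree below $M$, write

$$g(r)=g_0+g_1r+g_2r^2.$$

The lemma handles lists that are far larger than the number of challenges.

**Lemma 9.** *Let $0<\theta<1$, let $\Lambda\ge2$ be an integer, and assume $q-1\ge24M\Lambda^3/\theta$. Put*

$$A=\frac{12\ell(\log M+11)}{\theta\log\Lambda},\qquad \Delta=A+\log\frac4\theta.$$

*For each challenge $r$, let $\mathcal T_r$ be a set of at most $Z$ polynomials, where $2^\Delta Z<2^\ell$. Then at most $2^\Delta Z$ triples satisfy $\mathbb P_r(g(r)\in\mathcal T_r)>\theta$.*

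*Proof.* It suffices to show that $|\mathcal G|\le2^\Delta Z$ for every set $\mathcal G$ of at most $2^\ell$ such triples. We show that a decoder knowing $\mathcal G$ can usually recover $g\in\mathcal G$ from $r$, $g(r)$, and short advice.

*Step 1: ranks.* Write $f[i]$ for the coefficient of $z^i$ in $f$, which is zero for $i<0$. Let $\mathcal G_a$ be the projection of $\mathcal G$ to coordinate $a\in\{0,1,2\}$.

Among the members of $\mathcal G_a$ that agree with $g_a$ below index $i$, order the field elements by decreasing frequency at index $i$. Break ties by a fixed rule. Let $\mathrm{rk}(a,i)$ be the position of $g_a[i]$ in this order. Revealing that coefficient shrinks the set of consistent members by a factor of at least $\mathrm{rk}(a,i)$. Therefore

$$\sum_{i\in\mathbb Z}\log\mathrm{rk}(a,i)\le\ell.\tag{6}$$

Call $(a,i)$ *rare* if its rank exceeds $\Lambda$. There are at most $3\ell/\log\Lambda$ rare pairs, and they do not depend on $r$.

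*Step 2: decoding.* At step $u=0,\dots,M+2j-1$, the decoder uses the equation

$$g(r)[u]=g_0[u]+c\,g_1[u-j]+c^2g_2[u-2j]\tag{7}$$

to recover the three coefficients on the right. It already knows all lower coefficients, and hence the three orders.

For each rare pair $(a,i)$, the advice records the step $u=i+aj$, the coordinate $a$, and the ranks of the other two coefficients in (7). At such a step, the decoder solves (7) for the remaining coefficient. At every other step, it looks for a unique solution among the $\Lambda^3$ triples whose ranks are all at most $\Lambda$.

Along a correct decoding, these candidates depend on $g$ and $j$ but not on $c$. A false candidate satisfies (7) for at most two values of $c$. There are at most $3M$ steps, so decoding fails with probability at most $6M\Lambda^3/(q-1)\le\theta/4$.

*Step 3: advice length.* Encode a rank $x$ with a prefix code of length at most $2\log x+1$. For a rare pair $(a,i)$ and $a'\ne a$, the recorded rank is $\mathrm{rk}(a',i+(a-a')j)$. The index is different for each of the $\ell$ values of $j$. By (6), the logarithm of this rank has mean at most 1.

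A record thus has expected length at most $(\log M+3)+2+6$. By Markov's inequality, the whole advice has length at most $A$ except with probability $\theta/4$.

*Step 4: counting.* For each $g\in\mathcal G$, with probability at least $\theta/2$, we have $g(r)\in\mathcal T_r$ and $g$ is decoded from advice of length at most $A$. For a fixed $r$, at most $2^{A+1}Z$ triples have both properties. Hence $|\mathcal G|\,\theta/2\le2^{A+1}Z$. □

### C.4 Proof of the Shannon lower bound (Theorem 8)

Take a formula produced by (F6), with at most $m$ clauses and, after padding, $m=2^J$ variables. Let $\alpha\in(0,1)$ be a small constant, and set

$$\ell=\lceil m^\alpha\rceil,\qquad M=(2J+1)\ell,\qquad\theta=\frac1{4J},\qquad\Lambda=2^{c_1J^3}.$$

Let $q$ be the least prime allowed by Lemma 9, so $\log q=\Theta(J^3)$. Since $\log M=O(J)$, a large integer constant $c_1$ ensures that, for large $m$,

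$$J\Delta\le c_0\ell/2.\tag{8}$$

*Step 1: the protocol.* The initial state is a tuple of $\ell$ independent random clauses. The action chooses a satisfying assignment for each. One variable $v_i$ is then drawn from each clause, and $b_i$ denotes its chosen value. The next state is $(v,y)$, where

$$v=(v_1,\dots,v_\ell),\qquad y=\sum_{i=1}^{\ell}b_iz^{i-1}.$$

In general, a level-$i$ state is a pair $(\sigma,y)$ with $\sigma=(v,r_1,\dots,r_i)$ and $\deg y<(2i+1)\ell$. For $i<J$, the action chooses $g_0,g_2$ under the same degree bound. A challenge $r$ is drawn and appended to $\sigma$, and $y$ is replaced by $g_0+yr+g_2r^2$.

Each $\sigma$ determines a vector $\omega$ of $m/2^i$ polynomials. At level 0 it is $\sum_iz^{i-1}\mathbf e_{v_i}$, where $\mathbf e_v$ is a unit vector. A challenge $r$ replaces $\omega$, with halves $\omega_0,\omega_1$, by $r\omega_0+\omega_1$.

At level $J$, $\omega$ is a single polynomial. If it is nonzero and divides $y$, the run moves to the absorbing state $(r_1,\dots,r_J,\,y/\omega)$, which omits $v$. Otherwise the run stays where it is.

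Let $F$ be the final state, reached by time $J+2$. For a fixed level-$J$ value of $\sigma$, it is an injective function of $y$. Counting states and actions gives $\log n=\Theta(\ell J^4)$, and the MDP can be built in time $n^{O(1)}$.

*Step 2: satisfiable formulas.* Let $x\in\{0,1\}^m$ satisfy the formula, and answer the clauses according to $x$. Then $y=\langle\omega,x\rangle$ at level 0. At each level, split $x$ into halves $x_0,x_1$ and play

$$g_0=\langle\omega_1,x_0\rangle,\qquad g_2=\langle\omega_0,x_1\rangle.$$

Then replace $x$ by $x_0+rx_1$. These actions obey the degree bounds. They preserve $y=\langle\omega,x\rangle$, because

$$\langle r\omega_0+\omega_1,\ x_0+rx_1\rangle=g_0+yr+g_2r^2.$$

For each $v$, the final $\omega$ is a nonzero multilinear polynomial in $r_1,\dots,r_J$ over $\mathbb F_q[z]$. By the Schwartz–Zippel lemma, it vanishes with probability at most $J/(q-1)$. When it does not vanish, $F$ is determined by the challenges. So (F2) gives

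$$H(F)\le1+J\log(q\ell)+\frac{J\log n}{q-1}=O(J^4).$$

*Step 3: unsatisfiable formulas.* Suppose some policy has $H(F)\le h:=c_0\ell/8$. Let $\mathcal T$ be the set of final states of probability at least $2^{-2h}$. Then $|\mathcal T|\le2^{2h}$, and Markov's inequality gives $\mathbb P(F\in\mathcal T)\ge1/2$.

Let $W(\sigma,y)$ be the largest probability of ending in $\mathcal T$ from the state $(\sigma,y)$. At level $i$, define

$$Y_\sigma=\{y:W(\sigma,y)>(J-i)\theta\}.$$

We show by downward induction that $|Y_\sigma|\le2^{2h+(J-i)\Delta}$. By (8), each of these bounds is at most $2^{3c_0\ell/4}<2^\ell$.

At level $J$, the bound follows from injectivity. At level $i<J$, each $y\in Y_\sigma$ is the middle entry of a triple $g$ with

$$\mathbb E_rW\big((\sigma,r),g(r)\big)>(J-i)\theta.$$

This forces $\mathbb P_r(g(r)\in Y_{(\sigma,r)})>\theta$. Lemma 9 bounds the number of such triples, and hence the number of such $y$, which completes the induction.

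Since $J\theta=1/4$, the policy's level-0 state satisfies $y\in Y_v$ with probability at least $1/4$. Now play the repeated game of (F6). The first prover uses the policy's first action. The second, given $v$, returns the coefficients of a uniform element of $Y_v$, answering arbitrarily if this is not a valid answer. They win with probability at least

$$2^{-3c_0\ell/4-2}>2^{-c_0\ell}$$

for large $m$. This contradicts (F6), so every policy has $H(F)>c_0\ell/8$.

*Step 4: scaling the budget.* Start the protocol with probability $p=1/\lceil J^{4.5}\rceil$, and otherwise start in a new absorbing state. Set $K=n$ and $\gamma=1-1/n$. By (F3), the first $J+2$ times have total weight $O(J/n)$.

By (F2), satisfiable formulas admit a policy with

$$U\le h_2(p)+O(pJ^4)+O\Big(\frac{J\log n}n\Big)=o(1).$$

For unsatisfiable formulas, every policy has

$$U=\Omega(p\ell)=\Omega\big(\log n/J^{8.5}\big).$$

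Since $\log\log n\ge\alpha J$, these bounds give the stated gap for large $m$.

Finally, $\log N=O(m^\alpha J^4)$, and $m$ is polynomial in the number $\nu$ of variables of the original 3SAT instance. Given any quasi-polynomial algorithm for the gap problem, a small enough constant $\alpha$ makes the total running time $2^{o(\nu)}$. This contradicts (F5). □
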